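# Developing Military Countermeasures Under Many Temporal Budgets: Small Overruns and the Role of Carry-Over

Claude

*Autonomous unpublished manuscript*

A defender who develops countermeasures over a long horizon faces a separate spending limit in every fiscal period. We ask whether the number of periods is itself a source of computational difficulty when countermeasures are consistent, that is, ranked alike against all weapons. It is not, provided that the permitted spending rates lie within a constant factor of one another and a small overrun is tolerated. For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm finds a policy whose damage is at most the optimum and that exceeds no budget by more than a factor $1+\epsilon$. If unspent funds carry over and the periods have equal length, the degree of the polynomial is independent of $\epsilon$. If funds expire, this is impossible unless FPT = W[1]. When the spending rates are unrestricted, achieving the guarantee is NP-hard for every $\epsilon<1/2$.

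*Subject classifications:* arms race; constrained shortest path; cash flow constraints; approximation schemes.

## 1. Introduction

Defense agencies receive money one period at a time, whereas the projects they fund run for many periods. Starting a project therefore commits part of several future budgets. Depending on the funding rules, money left at the end of a period is either forfeited or kept.

Golany et al. (2012) model the development of countermeasures (CMs) under such rules. A defender chooses which CMs to develop, how intensively and when, so as to minimize the damage caused by an attacker's weapons. For consistent CMs they obtain a shortest-path problem with one side constraint per period. They distinguish *strict* cash flow constraints, under which funds expire, from *relaxed* ones, under which funds carry over. They prove that the problem is NP-complete already with one budget. Their experiments use four periods, and include a test in which violated budgets are enlarged by 5%.

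We ask whether a fixed small overrun of this kind makes the problem tractable for *any* number of periods, and whether the answer depends on the carry-over rule. We seek a policy that suffers no more damage than the best policy that meets all budgets, and that exceeds each budget by a factor of at most $1+\epsilon$. The answer is governed by $\rho$, the ratio of the largest to the smallest permitted average spending rate. Table 1 summarizes it.

**Table 1.** Time needed for consistent CMs and arbitrarily many periods of equal length, with input length $N$. The negative entries assume FPT ≠ W[1] or P ≠ NP.

| | Funds expire | Funds carry over |
|---|---|---|
| $\rho$ bounded | $N^{O(1/\epsilon^2)}$, but not $f(\epsilon)\,\mathrm{poly}(N)$ | $f(\epsilon)\,\mathrm{poly}(N)$, but not $\mathrm{poly}(N,1/\epsilon)$ |
| $\rho$ unrestricted | not polynomial for any $\epsilon<1/2$ | not polynomial for any $\epsilon<1/2$ |

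General methods for constrained shortest paths do not give these bounds. Schemes with the same guarantee exist for a fixed number of resources (see Horváth and Kis 2018), but their exponent grows with that number. For arbitrarily many resources, Bamas et al. (2025) obtain in polynomial time an overrun factor that is a small power of the input size. Carlson et al. (2026) show that nearly $\log^2N$ is unavoidable unless NP has subexponential algorithms.

The closest positive results that we know concern tasks that occupy intervals of a line. Grandoni et al. (2022) give an approximation scheme for unsplittable flow on a path. Cristi and Wiese (2020) obtain optimal cost under resource augmentation for its covering version, when costs equal task sizes or, with capacities in a constant range, task areas. In those problems each task is accepted or rejected separately. Here the chosen projects must form a path in a network, and the damage is not a sum of contributions of individual projects.

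Our algorithm is a dynamic program whose state is a short randomized summary of outstanding commitments. Its ingredients have precedents:

- The summary is the q-digest of Shrivastava et al. (2004), in the eager form of Gupta et al. (2024). They observe that its nonempty nodes form a subtree with a very short description. We add an expiry operation.
- Lampis (2014) uses randomized counters inside dynamic programs.
- Ben-Eliezer and Yogev (2020) use martingales to show that sampling withstands adaptive choices.
- Li et al. (2022) study recursions for quantiles of the cost of a Markov decision process, and our derandomization follows Raghavan (1988).

What we add is a way to combine these so that all periods are monitored with logarithmically many bits and no damage is sacrificed, together with the lower bounds.

Section 2 states the problem and §3 develops the algorithm. Section 4 compares the two cash flow regimes, and §5 discusses extensions. The lower bounds are proved in the appendix.

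## 2. Problem Formulation

We use the model of Golany et al. (2012, §3.3). The horizon is $[0,T]$, and weapon $w\in\mathcal W$ becomes operational at time $s_w$. The CMs are indexed by $m=1,\dots,M$. If CM$_m$ is the best completed CM, then weapon $w$ causes damage at rate $d_m^w$; the index $m=0$ means that no CM is complete. Consistency means that

$$d_0^w>d_1^w>\dots>d_M^w\ge 0\qquad\text{for each } w\in\mathcal W. \tag{1}$$

The total damage rate is a monotone function of the rates of the operational weapons. Damage is *additive* if this function is the sum.

Each CM has a list of intensities. At intensity $k$, developing CM$_m$ takes time $t_m^k>0$ and costs $c_m^k$; higher intensities are faster and more expensive. A *project* is a triplet $v=(m,k,\tau)$, where the start time $\tau$ belongs to a given finite set $\Gamma$. It spends $c_v=c_m^k$ at a uniform rate over $[a_v,b_v]=[\tau,\tau+t_m^k]\subseteq[0,T]$. A *policy* is a set of projects for distinct CMs.

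A project that is completed no earlier than a better one can be dropped. Policies without such projects are called *effective*. They correspond to the $(O\text{–}D)$-paths of an acyclic graph, the *T-FCDS graph*, whose other vertices are the projects. Completion times increase along its edges, and the edges have lengths $d_e$ such that the length of a path is the damage of its policy (Golany et al. 2012, §3.3 and Proposition 3). We take this graph and the budgets as the input, with rational data of total encoding length $N$.

Epochs $0=T_0<T_1<\dots<T_H=T$ divide the horizon into $H$ periods. Total expenditure is limited by $C>0$, and expenditure during an interval $I_h$ is limited by $C^h>0$, for $h=1,\dots,H$. There are two regimes:

- In the *strict* regime, $I_h=[T_{h-1},T_h]$.
- In the *relaxed* regime, $I_h=[0,T_h]$ and $C^1\le\dots\le C^H$.

In both, the permitted average spending rate is $u_h=C^h/|I_h|$. Let

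$$\rho=\frac{\max_h u_h}{\min_h u_h}\qquad\text{and}\qquad g=1+\lfloor\log_2\rho\rfloor .$$

Equal allotments to periods of equal length give $\rho=g=1$ in either regime.

Let OPT be the least damage of a policy that meets all budgets; the empty policy is one such policy. For $0<\epsilon\le1$, an *$\epsilon$-solution* is a policy that has damage at most OPT and exceeds no budget, global or temporal, by more than a factor $1+\epsilon$. Throughout, $\mathrm{poly}(\cdot)$ denotes a polynomial whose degree is an absolute constant.

## 3. An Algorithm for Arbitrarily Many Periods

Expenditure in a period comes from projects that are complete by its end and from projects that are still running. In §3.1 we dispose of the first kind with ordinary counters. The second kind is the real difficulty, because it concerns many periods at once. In §§3.2 and 3.3 we summarize it by a few small trees, and in §3.4 we optimize over these summaries.

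Throughout this section, $\delta=1/\lceil 26/\epsilon\rceil$.

### 3.1. The Checkpoint Network

Let $x_v(h)$ be the expenditure of project $v$ during $I_h$. Let $\ell(v)$ be the number of indices $h\ge1$ with $T_h<b_v$, so that $v$ is completed in period $\ell(v)+1$. For $h\le \ell(v)$ define

$$f_v(h)=\frac{x_v(h)}{|I_h|}=\frac{c_v}{b_v-a_v}\cdot\frac{|I_h\cap[a_v,\infty)|}{|I_h|}. \tag{2}$$

In both regimes, the last fraction is nondecreasing in $h$. A project with $f_v(h)>u_h$ for some $h$ lies on no feasible path, and we delete it. The expenditure of a path during $I_h$ is $|I_h|F_h+B_h$, where

$$F_h=\sum_{v:\ \ell(v)\ge h}f_v(h),\qquad B_h=\sum_{v:\ \ell(v)<h}x_v(h),$$

and both sums run over the projects of the path.

Set $\ell(O)=0$ and $\ell(D)=H$. Subdivide each edge $(v,v')$ by *checkpoints* with indices $\ell(v)+1,\dots,\ell(v')$, placing the length of the edge on its first piece. Every path now meets one checkpoint of each index, in increasing order. Project $v$ comes after checkpoint $h$ exactly when $\ell(v)\ge h$. Let $n_0$ be the number of vertices of the subdivided graph.

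Next, carry two counters along a path, both starting at zero.

1. On entering project $v$, the first counter is increased by $c_v$ and rounded up to a multiple of $\delta C/n_0$. It may not exceed $(1+\delta)C$.
2. On entering a project $v$ that is completed in period $h$, the second counter is increased by $x_v(h)$. There, and on entering checkpoint $h$, it is rounded up to a multiple of $\delta C^h/n_0$ and may not exceed $(1+\delta)C^h$. In the strict regime it is reset to zero on leaving a checkpoint.

The *checkpoint network* has a copy of each vertex for each permitted pair of counter values, with edges that follow these rules. We merge the copies of $D$ and discard vertices that lie on no $(O\text{–}D)$-path. Let $n$ be the number of remaining vertices.

A copy of checkpoint $h$ whose second counter is $\hat B$ has the *allowance*

$$\beta=\frac{(1+\delta)C^h-\hat B}{|I_h|}\in[0,2u_h].$$

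For a given path, $\beta_h$ denotes the allowance at its $h$th checkpoint.

**Lemma 1.** *The checkpoint network can be built in time $\mathrm{poly}(N,1/\delta)$. Each of its $(O\text{–}D)$-paths represents a policy whose damage is the length of the path. Moreover:*

*(i) Every effective policy that meets all budgets is represented by a path with $F_h\le\beta_h$ for all $h$.*

*(ii) If a path has $F_h\le\beta_h+25\delta u_h$ for all $h$, then its policy exceeds no budget by more than a factor $1+\epsilon$.*

*Proof.* Each counter takes $O(n_0/\delta)$ values at each vertex, which bounds the size. Copying vertices does not change path lengths. The first counter overestimates the cost so far by at most $\delta C$.

For $h>\ell(v)+1$, we have $x_v(h)=0$ in the strict regime and $x_v(h)=x_v(\ell(v)+1)$ in the relaxed regime. In the latter, the rounding units never decrease along a path. Hence, in both regimes, the second counter at checkpoint $h$ satisfies

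$$B_h\le\hat B\le B_h+\delta C^h,$$

and its earlier values in period $h$ are no larger.

A policy that meets all budgets therefore respects the limits on both counters, and it has $F_h\le(C^h-B_h)/|I_h|\le\beta_h$. This proves (i). Under the hypothesis of (ii), $|I_h|F_h+B_h\le(1+26\delta)C^h$, and the total cost is at most $(1+\delta)C$. □

### 3.2. Ledgers

Let $\Lambda=\lceil\log_2H\rceil+2$, so that $\ln(4H)\le\Lambda$. The *code* of an index $h\in\{1,\dots,H\}$ is the $\Lambda$-bit expansion of $h-1$, followed by infinitely many zeros. If a string $s$ is a prefix of some code, then the indices whose codes begin with $s$ form an interval. Let $\lambda(s)$ be its least element.

A *ledger* is a finite set $S$ of such strings that is closed under taking prefixes. We use two operations:

- To *insert a token with key $h$*, add the shortest prefix of the code of $h$ that is not in $S$. This may be the empty string.
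- To *purge at $h$*, remove every $s$ with $\lambda(s)\ge h$.

Both operations preserve closure under prefixes, the second because extending a string cannot decrease $\lambda$. We think of each string as holding the token that created it, but the ledger does not record keys. A ledger with $j$ strings is a binary tree with $j$ nodes, so there are at most $4^j$ such ledgers.

**Lemma 2.** *Start with the empty ledger. Suppose that the purge indices decrease, and that every key inserted after a purge at $h$ is smaller than $h$. At any moment, let $X$ count the tokens inserted so far whose keys are below the latest purge index, or all tokens if there has been no purge. Then $X\le|S|\le X+\Lambda$.*

*Proof.* A token with key $k$ is held by a string $s$ with $\lambda(s)\le k$. Hence none of the $X$ counted tokens has been removed.

Now suppose that a token with key $k\ge h$ survives the latest purge, which was at $h$. Its string satisfies $\lambda(s)<h\le k$. Thus $s$ is a prefix of two different codes, so its length is less than $\Lambda$. By the interval property, it is also a prefix of the code of $h$. There are only $\Lambda$ such strings. □

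### 3.3. Randomized Bookkeeping

Ledgers count whole tokens, whereas a project may spend arbitrarily little. We therefore round expenditures at random.

Let $L=\Lambda/\delta^2$, which is an integer. Put index $h$ in *class* $i=\lfloor\log_2(u_h/\min_j u_j)\rfloor$, and let $U_h=2^i\min_j u_j$. There are at most $g$ classes, and $U_h\le u_h<2U_h$. For $h\le\ell(v)$ and $\theta\in\{0,\dots,n-1\}$, define

$$q_v(h)=\left\lceil \frac{nL\,f_v(h)}{U_h}\right\rceil,\qquad y_v(h,\theta)=\left\lfloor\frac{q_v(h)+\theta}{n}\right\rfloor .$$

We have $0\le y_v(h,\theta)\le 2L$. By (2), $y_v(h,\theta)$ is nondecreasing in $h$ within each class.

Write $q_v(h)/n=j+\varphi$, with $j$ an integer and $0\le\varphi<1$. For uniformly random $\theta$, the value $y_v(h,\theta)$ is $j+1$ with probability $\varphi$ and $j$ otherwise. Hence, for every $\xi>0$,

$$\mathbb E\,\xi^{y_v(h,\theta)}=\xi^j\bigl(1+\varphi(\xi-1)\bigr)\le e^{(\xi-1)q_v(h)/n}. \tag{3}$$

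A *walk* traverses a path backward, from $D$ to $O$. It keeps one ledger for each class, initially empty, and acts as follows.

- **At project $v$**, draw a value $\theta_v$. For each $h\le\ell(v)$ in increasing order, insert $y_v(h,\theta_v)-y_v(h^-,\theta_v)$ tokens with key $h$ into the ledger of the class of $h$. Here $h^-$ is the preceding index in that class; if there is none, the subtracted term is zero. The walk *fails* if a ledger comes to hold more than $8L$ strings.
- **At checkpoint $h$**, let $\alpha_h=\beta_hL/U_h\le4L$. The walk *fails* if the ledger of the class of $h$ holds more than $\alpha_h+8\delta L$ strings. Otherwise, that ledger is purged at $h$.

Define, with sums and products over the projects of the path that have $\ell(v)\ge h$,

$$X_h=\sum_v y_v(h,\theta_v),\qquad \mu_h=\sum_v\frac{q_v(h)}n,\qquad Z_h=\prod_v\frac{(1-\delta)^{y_v(h,\theta_v)}}{\mathbb E\,(1-\delta)^{y_v(h,\theta)}} .$$

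When checkpoint $h$ is reached, the ledger $S$ of its class has received exactly $X_h$ tokens with keys at most $h$. Its latest purge, if any, was at the next larger index of the class. Lemma 2, and the fact that a path has at most $n$ vertices, give

$$X_h\le|S|\le X_h+\Lambda,\qquad \frac{LF_h}{U_h}\le\mu_h\le\frac{LF_h}{U_h}+1. \tag{4}$$

**Lemma 3.** *(i) If a path has $F_h\le\beta_h$ for all $h$, then with independent uniform draws the walk along it succeeds with probability at least $3/4$.*

*(ii) If a walk succeeds, with any draws, and $Z_h\le4H$, then $F_h\le\beta_h+25\delta u_h$.*

*Proof.* (i) Run the walk with the failure rules suspended. By (3), Markov's inequality and a union bound, with probability at least $3/4$ we have

$$(1+\delta)^{X_h}\le4He^{\delta\mu_h}\quad\text{for all }h.$$

Now $\ln(1+\delta)\ge\delta/(1+\delta)$, $\Lambda/\delta=\delta L$, and $\mu_h\le\alpha_h+1\le\alpha_h+\delta L$. So in this event

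$$X_h+\Lambda\le(1+\delta)(\alpha_h+2\delta L)+\delta L\le\alpha_h+8\delta L\le8L .$$

By (4), every checkpoint test is passed. Every insertion into a ledger is followed by a test of that ledger, with no purge of it in between. Hence no ledger ever holds more than $8L$ strings.

(ii) By (3), $Z_h\ge(1-\delta)^{X_h}e^{\delta\mu_h}$. Taking logarithms, and using $-\ln(1-\delta)\le\delta(1+2\delta)$, gives

$$\mu_h\le\delta L+(1+2\delta)X_h .$$

Since the test at checkpoint $h$ was passed, $X_h\le\alpha_h+8\delta L\le8L$. Therefore $\mu_h\le\alpha_h+25\delta L$, and (4) yields $F_h\le\beta_h+25\delta U_h$. □

### 3.4. Optimizing Over Walks

We cannot fix the draws in advance and then optimize, because the optimizer could select projects whose expenditures happened to be rounded down. Instead, each project is chosen before its draw. To avoid any loss in damage, we compute quantiles of the remaining path length rather than its mean.

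A *state* $z$ consists of the vertex that the walk has just processed and the current ledgers. There is also a failure state $\bot$. The initial state $z_0$ is at $D$, with empty ledgers. If edge $e$ enters the vertex of $z$, let $z_{e,\theta}$ be the state reached by crossing $e$ backward and drawing $\theta$. The draw is ignored at vertices that are not projects.

Let $P=4n$. For $p=1,\dots,P$, set $J(\bot,p)=\infty$, and set $J(z,p)=0$ for states at $O$. For every other state define

$$J(z,p)=\min_e\Bigl\{d_e+\text{the }(np)\text{th smallest of the }nP\text{ numbers }J(z_{e,\theta},p')\Bigr\}, \tag{5}$$

where $0\le\theta<n$, $1\le p'\le P$, and the numbers are listed with multiplicity. The recursion is well defined because the network is acyclic, and $J(z,p)$ is nondecreasing in $p$. For finite $x$, let $\nu(z,x)$ be the number of $p$ with $J(z,p)\le x$.

**Lemma 4.** $J(z_0,2n)\le\mathrm{OPT}$.

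*Proof.* By (5), every edge $e$ entering the vertex of $z$ satisfies

$$\nu(z,x)\ge\Bigl\lfloor\frac1n\sum_\theta\nu(z_{e,\theta},x-d_e)\Bigr\rfloor .$$

Consider a fixed path from $O$ to the vertex of $z$, with $j$ edges and length $x$. Suppose that the walk along it from state $z$ succeeds with probability $r$. We claim that $\nu(z,x)\ge Pr-j$.

This is clear at $O$, and also for $\bot$, where $r=0$. The displayed inequality gives the inductive step, since taking the floor loses less than one.

Apply the claim to the path of an optimal effective policy. By Lemmas 1(i) and 3(i), $\nu(z_0,\mathrm{OPT})\ge3n-n=2n$. □

We now construct one successful walk deterministically. During a walk, let

$$\Phi=\frac1{4H}\sum_hZ_h,$$

where each product $Z_h$ includes only the projects visited so far. We maintain a state $z$ and a level $p$ such that

$$\Phi<\frac pP\qquad\text{and}\qquad(\text{length traversed})+J(z,p)\le\mathrm{OPT}. \tag{6}$$

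Initially $z=z_0$ and $p=2n$. Then (6) holds by Lemma 4, because $\Phi=1/4$.

Suppose that $z$ is not at $O$. Take an edge $e$ that attains the minimum in (5), and put

$$p_\theta=\nu\bigl(z_{e,\theta},\,J(z,p)-d_e\bigr).$$

By (5), the average of $p_\theta$ over $\theta$ is at least $p$. Let $\Phi_\theta$ be the value of $\Phi$ after the step with draw $\theta$. Each new factor of $Z_h$ has mean one, so the average of $\Phi_\theta$ is $\Phi$.

Hence some $\theta$ has $p_\theta/P>\Phi_\theta>0$. For this $\theta$ we have $p_\theta\ge1$ and

$$J(z_{e,\theta},p_\theta)\le J(z,p)-d_e<\infty .$$

Thus the walk has not failed, and (6) holds for the state $z_{e,\theta}$ and the level $p_\theta$.

When the walk reaches $O$, its length is at most OPT. Also $\Phi<1$, so $Z_h<4H$ for all $h$. By Lemmas 3(ii) and 1(ii), the path represents an $\epsilon$-solution.

There are at most $1+n\,4^{(8L+1)g}$ states, and $4^{8L}\le(8H)^{16/\delta^2}$. We generate the reachable ones from $z_0$ and evaluate (5) by sorting. Each finite value of $J$ is the length of a path, and each $Z_h$ is a rational number with $\mathrm{poly}(N,1/\delta)$ bits. We have proved the following.

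**Proposition 1.** *For consistent CMs, in either cash flow regime, an $\epsilon$-solution can be found deterministically in time*

$$(2H)^{O(g/\epsilon^2)}\,\mathrm{poly}(N).$$

*In particular, for fixed $\epsilon$ and bounded $\rho$ the time is polynomial, whatever the number and lengths of the periods.*

## 4. The Role of Carry-Over

### 4.1. Relaxed Cash Flow Constraints

When funds carry over, neighboring constraints with similar budgets nearly imply one another. This allows us to remove $\epsilon$ from the exponent.

**Proposition 2.** *For consistent CMs in the relaxed regime, with periods of equal length, an $\epsilon$-solution can be found deterministically in time*

$$(2g/\epsilon)^{O(g/\epsilon^2)}\,\mathrm{poly}(N).$$

*Proof.* Keep constraint $H$. After keeping constraint $h'$, keep the largest $h$ with $C^h<C^{h'}/(1+\epsilon/3)$, and continue until no such $h$ exists. Discard the other temporal constraints. Neither OPT nor $\rho$ increases.

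Every discarded $h$ has a retained $h'>h$ with $C^{h'}\le(1+\epsilon/3)C^h$, and $I_h\subseteq I_{h'}$. Since $(1+\epsilon/3)^2\le1+\epsilon$, an $(\epsilon/3)$-solution of the reduced instance is an $\epsilon$-solution of the original one.

Equal period lengths give $C^H/C^1\le\rho H$. So only $H'=O(\epsilon^{-1}\ln(2\rho H))$ constraints remain. Proposition 1 solves the reduced instance in time $(2H')^\kappa\,\mathrm{poly}(N)$, for an integer $\kappa=O(g/\epsilon^2)$. The bound now follows from $(\ln x)^\kappa\le\kappa!\,x$, applied to $x=2\rho H<2^{g+1}H$. □

### 4.2. Strict Cash Flow Constraints

No such improvement is available when funds expire. This is so even when the budget merely limits the number of projects in progress.

**Proposition 3.** *Unless FPT = W[1], no algorithm finds an $\epsilon$-solution in the strict regime in time $f(\epsilon)\,\mathrm{poly}(N)$, for any computable function $f$. This holds even for additive damage, unit periods with equal budgets, one intensity per CM, and a common spending rate for all projects.*

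*Proof.* See the appendix. □

### 4.3. Limits Common to Both Regimes

The dependence on $\epsilon$ cannot be made polynomial in either regime, and some restriction on $\rho$ is necessary.

**Proposition 4.** *Assume P ≠ NP. The following hold in each regime, even for additive damage and unit periods.*

*(a) No algorithm finds an $\epsilon$-solution in time $\mathrm{poly}(N,1/\epsilon)$, even when $\rho=1$.*

*(b) If $\rho$ is unrestricted, then for each fixed $\epsilon<1/2$ no polynomial-time algorithm finds an $\epsilon$-solution.*

*Proof.* See the appendix. □

## 5. Concluding Remarks and Extensions

For consistent CMs and comparable budgets, a small overrun removes the computational obstacle posed by a long sequence of fiscal periods. The carry-over rule then determines how the effort depends on the size of the overrun. The constants in our algorithm are large, and we do not propose it as a substitute for integer programming on small instances.

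The algorithm uses only two properties of the model: completion times are ordered along paths, and $f_v(h)$ is nondecreasing. Propositions 1 and 2 therefore extend to arbitrary edge lengths and to costs and durations that depend on the start time. They also extend to projects whose spending rate increases over their lifetime, when the amounts $x_v(h)$ are given.

We have not treated inconsistent CMs or arbitrary overlapping budget intervals. We also do not know whether some constant overrun can be guaranteed in polynomial time when $\rho$ is unrestricted. Proposition 4 shows only that the factor would have to be at least $3/2$.

## Appendix

### Conventions

Notation introduced in this appendix is local to each proof. In all reductions the periods have unit length, all times are integers, damage is additive, and the global budget is too large to bind. The horizon $T$ is the least integer that exceeds all possible completion times and all deadlines.

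A *requirement* says that CM$_\mu$ or a better CM must be complete by a deadline $s$. We impose it through a weapon that becomes operational at $s$. The weapon has damage rate $\Xi$ for $m<\mu$ and rate zero for $m\ge\mu$. A policy that misses the requirement suffers damage at least $\Xi$ during $[s,s+1]$. A policy that meets it suffers nothing from this weapon.

To make the inequalities in (1) strict, we finally add $(M-m)/(4MT|\mathcal W|)$ to every $d_m^w$. This raises the damage of any policy by at most $1/4$.

### Proof of Proposition 3

Deciding whether a graph has a clique of size $\kappa$ is W[1]-hard with parameter $\kappa$ (Downey and Fellows 1995). Let the graph have vertices $0,\dots,n-1$ and at least one edge, with $3\le\kappa\le n$. Put $R=n^2$ and $K=3\binom\kappa2$.

*Step 1: An integer system.* We use *early* variables $x_1,\dots,x_K$ and *late* variables $x_{K+1},\dots,x_{2K}$, with domains $X_i\subseteq\{0,\dots,R\}$. A bijection $i\mapsto i^*$ matches late indices to early indices. For early $i$ put $i^*=0$, and let $x_0=0$ and $X_0=\{0\}$. The constraints have the form

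$$x_i+x_{i^*}\le\phi_i(x_{i-1}),\qquad i=1,\dots,2K, \tag{7}$$

where each $\phi_i:X_{i-1}\to\{0,\dots,R\}$ is nondecreasing. The variables are as follows.

- For each $a\in\{1,\dots,\kappa\}$ there is a run of $\kappa-1$ consecutive early variables, one for each $b\ne a$. Each encodes a vertex $p_{ab}$. Its value is $np_{ab}$ if $a<b$, and $p_{ab}$ if $a>b$. The first variable of the run has $\phi_i\equiv R$. For the others, $\phi_i$ is chosen so that (7) says that the encoded vertex is at most the preceding one.
- For each pair $a<b$ there is one more early variable, with $\phi_i\equiv R$ and domain $\{R-np-q: p\text{ is adjacent to }q\}$. Each pair thus owns three early variables.
- For each pair there are three consecutive late variables with domain $\{0,\dots,R\}$, matched to its three early variables. The first has $\phi_i\equiv R$, and the other two have $\phi_i(x)=x$. They can be chosen to satisfy (7) exactly when the three early variables have sum at most $R$.

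Let $p_a^{\rm first}$ and $p_a^{\rm last}$ be the first and last vertices encoded in run $a$. Define weights $\omega_i\in[1,3]$ by

$$\sum_{i\le K}\omega_ix_i=2\sum_{i\le K}x_i+\sum_a\bigl(p_a^{\rm last}-p_a^{\rm first}\bigr).$$

Under (7), this quantity is an integer and is at most $V=2R\binom\kappa2$. Equality holds exactly when every run encodes a single vertex and every pair has sum $R$. The latter condition says that $np_{ab}+p_{ba}=np+q$ for the adjacent vertices $p,q$ chosen for the pair, that is, $(p_{ab},p_{ba})=(p,q)$. So $V$ is attainable exactly when the graph has a $\kappa$-clique.

*Step 2: The CMs.* Let $Q=12KR^2$. Set $A_i=iQ$ for $0\le i\le K$, and $A_{K+j}=(2j+1)KQ$ for $1\le j\le K$.

For each $i\ge1$ and $x\in X_i$ create a CM $(i,x)$, and rank these lexicographically. We call the CMs with first coordinate $i$ *block $i$*. The duration and the cost of $(i,x)$ both equal $A_i-A_{i^*}+x$. Every duration in block $i$ exceeds $A_{i-1}+R$, and every duration in a late block is at least $2KQ$.

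Let $\Gamma=\{0,\dots,A_K+R\}$, give each period the budget $K$, and let $\epsilon=1/(2K)$. The expenditure in a period is the number of projects in progress. With or without the overrun, it is therefore limited to $K$.

For each $i\geq1$ and $x\in X_{i-1}$, require a CM better than $(i-1,x)$ by time $A_i+\phi_i(x)$. Here $(0,0)$ stands for no CM.

Add one further weapon, operational at time zero. With $\gamma_i=\omega_i/(A_{i+1}-A_i)$, its damage rate under an early CM $(i,x)$ is

$$(R-x)\gamma_i+R\sum_{i<j\le K}\gamma_j .$$

Its rate is zero under a late CM, and $R\sum_{j\le K}\gamma_j\le3KR/Q$ under no CM. These rates are nonincreasing along the ranking.

Suppose that a policy has exactly one CM $(i,x_i)$ in each block, completed at a time $b_i\in[A_i,A_i+R]$. If every $b_i$ were equal to $A_i$, this weapon would cause damage

$$\Delta-\sum_{i\le K}\omega_ix_i, \tag{8}$$

where $\Delta$ does not depend on the policy. The delays add between $0$ and $R\cdot3KR/Q=1/4$. Set $\Xi=\Delta+1$.

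*Step 3: From solutions to policies.* Given a solution of (7), start each early CM $(i,x_i)$ at time zero. Start each late CM $(i,x_i)$ at the moment when its matched early CM is completed. At most $K$ projects are ever in progress, and

$$b_i=A_i+x_i+x_{i^*}\le A_i+\phi_i(x_{i-1}).$$

The requirement for $(i-1,x)$ is met by $(i,x_i)$ if $x\ge x_{i-1}$, and by $(i-1,x_{i-1})$ otherwise. Thus, if a clique exists, $\mathrm{OPT}\le\Delta-V+1/2$.

*Step 4: From policies to solutions.* Consider a policy that meets all requirements with at most $K$ projects in progress.

The requirement for $x=\max X_{i-1}$ forces a CM of block $i$ or higher to be complete by $A_i+R$. Higher blocks take too long, so this CM lies in block $i$. Designate one such CM $(i,x_i)$ for each $i$, and let $b_i$ be its completion time. It starts no later than $A_{i^*}+R$.

For $0\le i<K$, the designated CMs of the early blocks $i+1,\dots,K$ and of the late blocks $j$ with $j^*\le i$ are in progress throughout $[A_i+R,A_{i+1}]$. These are $K$ projects. Likewise, the $K$ designated late CMs are in progress throughout $[A_K+R,2KQ]$.

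Any other project would start in $\Gamma$ and last at least $Q>R$ periods. It would then overlap one of these intervals, which is impossible. So the policy consists of the designated CMs alone.

A late CM $j$ with $j^*=i$ cannot start before $b_i$. If it did, then during $[b_i-1,b_i]$ it would run alongside the early CMs $i,\dots,K$ and the $i-1$ late CMs matched to smaller indices, making $K+1$ projects.

Hence $b_i\ge A_i+x_i+x_{i^*}$ for every $i$. The requirement for $(i-1,x_{i-1})$ gives $b_i\le A_i+\phi_i(x_{i-1})$. So (7) holds, and (8) applies.

If there is no clique, it follows that every policy within the permitted overrun has damage at least $\Delta-V+1$. The damage of an $\epsilon$-solution therefore reveals whether a clique exists. The construction has polynomial size, and $\epsilon$ depends only on $\kappa$. □

### Proof of Proposition 4

Both parts use *items* $j=1,\dots,n$ and *stages* $i=1,\dots,q$, with $q\ge2$. Item $j$ is a CM that is required by time $s_j=(j+1)q$, and items with larger $j$ are better. At intensity $i$, it has duration $s_j-i+1$ and spending rate $\xi_{ji}$. Let $\Gamma=\{0,\dots,q-1\}$ and $\Xi=1$.

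Every duration of item $j$ exceeds $jq$, so no item can meet the requirement of a worse one. The requirements are thus met exactly when every item $j$ is developed at some intensity $i(j)$ and starts by time $i(j)-1$. In period $h\le q$, the expenditure on items is then at least

$$\sum_{j:\ i(j)\le h}\xi_{j,i(j)}, \tag{9}$$

with equality when every item starts as late as possible. No later period has a larger expenditure than period $q$.

We specify an allotment $a_h$ for each period. The budget $C^h$ is $a_h$ in the strict regime and $a_1+\dots+a_h$ in the relaxed regime. For each reduction we show two things:

- For a yes-instance, some policy meets all requirements within the strict budgets. Hence $\mathrm{OPT}\le1/4$ in both regimes.
- For a no-instance, every policy that meets all requirements exceeds a relaxed budget by more than a factor $1+\epsilon$. It then also exceeds a strict budget by more than this factor.

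Since a missed requirement causes damage at least 1, an $\epsilon$-solution distinguishes the two cases in either regime.

*(a)* It is NP-complete to decide whether positive integers $p_1,\dots,p_n$ with sum $qB$ can be split into $q$ groups of sum $B$, even when $B$ is polynomially bounded (3-Partition; Garey and Johnson 1979). Put

$$\kappa_i=\binom{q-i+2}{2}^{-1},\qquad \xi_{ji}=p_j\kappa_i,\qquad a_h=U=B\sum_{i=1}^q\kappa_i<2B .$$

Then $\rho=1$. Costs increase with intensity, because successive rates grow by a factor above $1+2/q$, whereas successive durations shrink by a factor below $1+1/q$.

Add auxiliary CMs $i=1,\dots,q-1$, ranked in this order below all items. Auxiliary CM $i$ has duration $i$ and rate $B\kappa_{i+1}$, and it is required by time $i$. All better CMs take longer, so it must be started at time zero.

Let $P_i$ be the sum of the $p_j$ with $i(j)=i$. By (9), the total expenditure in period $h\le q$ is at least

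$$U+\sum_{i\le h}\kappa_i(P_i-B),$$

with equality for the latest starts. A valid partition therefore meets all strict budgets.

Conversely, the expenditure during $[0,h]$ exceeds $hU$ by at least

$$G_h=\sum_{i\le h}(h-i+1)\,\kappa_i\,(P_i-B).$$

By the choice of $\kappa_i$, we have $\sum_{h=1}^qG_h=\sum_i(P_i-B)=0$. If some $P_h\ne B$, then the first such $h$ has $|G_h|\ge\kappa_1\ge q^{-2}$. Hence some $h\le q$ has $G_h\ge q^{-3}$. Since $hU<2qB$, this exceeds the overrun permitted by $\epsilon=1/(2q^4B)$. As $1/\epsilon$ is polynomially bounded, (a) follows.

*(b)* Lenstra et al. (1990) show that it is NP-complete to decide whether $n$ jobs, with positive integer processing times $p_{ji}$ on $q$ unrelated machines, can be assigned so that every machine has load at most 2. Larger times may be replaced by 3, so we assume $p_{ji}\in\{1,2,3\}$.

Choose a constant integer $R\ge7$ with $\frac32(1-1/R)^2>1+\epsilon$, and put

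$$\xi_{ji}=p_{ji}R^i,\qquad a_h=2\sum_{i\le\min\{h,q\}}R^i .$$

Costs increase with intensity because $R/3>2$. By (9), an assignment with all loads at most 2 gives a policy that meets all strict budgets.

If no such assignment exists, then in any policy that meets the requirements some stage $h$ receives load at least 3. The expenditure during $[0,h]$ is then at least $3R^h$, whereas

$$a_1+\dots+a_h\le2R^h(1-1/R)^{-2}.$$

The ratio of these two quantities exceeds $1+\epsilon$. □
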